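\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fF}{\mathfrak F}
\newcommand{\cc}{\mathbb C}
\newcommand{\nn}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Approximate quantum codes beat the quantum Hamming bound under adversarial noise}
\author{Claude}
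\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary acts on $l$ systems of dimension $q$ with any channel whose Kraus operators are linear combinations of errors of weight at most $pl$. These channels form the face generated by an arbitrarily varying quantum channel with a state constraint. Random codes are known to correct them approximately at all rates below the quantum Hamming bound $\log q-h(p)-p\log(q^2-1)$.

We show that this bound is in general not the capacity. For every $q\ge2$ there is an interval of error fractions, containing $[0.184,0.189]$ for qubits, on which subspace codes of strictly larger rate exist. They use no common randomness and have exponentially small error in diamond norm. The gain we prove for qubits is tiny. For large $q$ and $p$ close to $1/2$ with $(1-2p)\log q\ge1$, we show that the capacity is $(1-2p)\log q$ up to an arbitrarily small term. This is almost one qubit per system above the Hamming bound. For large $q$ the capacity is also positive at some error fractions where the Hamming bound is negative. No claim is made about exact codes.
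\end{abstract}

\tableofcontents

\section{Introduction}
A classical code that corrects $t$ errors must leave room for a Hamming ball around each codeword. The resulting bound on the rate survives small error probabilities, short lists and common randomness. Its quantum counterpart \cite{EM} reads
\begin{equation}\label{eq:hamming}
K\sum_{j\le t}\binom lj(q^2-1)^j\le q^l
\end{equation}
for a code of dimension $K$ in $l$ systems of dimension $q$. The derivation assumes that distinct errors act linearly independently on the code. Whether \emph{degenerate} codes, which lack this property, can violate (\ref{eq:hamming}) is one of the oldest questions in quantum coding. We answer it affirmatively for worst-case errors and asymptotically perfect recovery.

Our setting comes from the work of Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{ABBN} on arbitrarily varying quantum channels (AVQCs). They observed that a zero-error code serves a whole \emph{face} of the convex set of channels. They also found that Ahlswede's classical link between adversarial noise and zero-error capacity \cite{Ahl} carries over only in part. This suggests handing the adversary the entire face generated by the block channels of an AVQC, while asking only for vanishing error. For the AVQC of Pauli errors with at most $pl$ non-trivial letters, the face consists of all channels with Kraus operators in the span of the errors of weight at most $pl$. Such an adversary can measure the codeword, adapt to the outcome and superpose error patterns.

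The rate given by (\ref{eq:hamming}) is achievable against this adversary \cite{LS,MTW}. We prove two results that go past it.

\textbf{First}, for every $q\ge2$, subspace codes violate (\ref{eq:hamming}) by a factor exponential in $l$ whenever $p$ lies in a certain interval below the zero of the Hamming rate.

\textbf{Second}, for large $q$ and $p$ near $1/2$ with $(1-2p)\log q\ge1$, almost the whole cost $h(p)$ of locating the errors can be avoided. Adversarial errors are then hardly more expensive than erasures.

The idea is to pick a random code inside a tensor power of a short inner code, which we call the seed. The seed is so small that heavy errors act on it linearly dependently, which shrinks the error space. The danger is that the adversary knows the seed. For a stabilizer seed, he could use only errors of trivial syndrome and so confine the output to a small subspace. We use seeds that give him too little control over the output. The amount of control is measured by a Hilbert space norm that is multiplicative under tensor products. A coding theorem for faces turns this norm into a rate.

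\subsection{Related Work}
Exact qubit codes obey the Hamming bound asymptotically \cite{AL} and cannot correct a fraction of errors above $1/6$ \cite{Rains}. Degeneracy is known to help for memoryless noise, where inner repetition codes beat the hashing rate of the depolarizing channel \cite{DSS}, and for specially correlated noise \cite{Chi}. Our concatenated structure is that of \cite{DSS}, but their analysis relies on the errors being independent.

Approximate codes can tolerate more adversarial errors than exact ones \cite{CGS}. Over large alphabets they reach the rate $(1-2p-\eps)\log q$ \cite{BGG}. That statement does not resolve the term $h(p)$, which is the one at stake here. Leung and Smith \cite{LS} attained the Hamming rate with a short secret key. The closest result is due to Ma, Tan and Wright \cite{MTW}, who attained it without a key by showing that Haar random codes are approximately non-degenerate. We follow them in decoding with the polar part of a Gaussian matrix. A general theory of approximate correction for error sets is developed in \cite{EAB}. An adversary confined to a face appears in \cite{DSW} for entanglement-assisted message transmission, and obstacles to a quantum version of \cite{Ahl} are discussed in \cite{BBJN}.

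Our main functional is a worst-case version of the purity bound used in decoupling \cite{HHWY}. Lemma \ref{lem:split} is an elementary instance of Pisier's interpolation between row and column norms \cite{Pis}. The quadratic part of Lemma \ref{lem:gauss} is the iterated Khintchine inequality \cite{HP}. The seeds play a role similar to Pauli manipulation detection codes \cite{Ber}. The pairwise checks of Section \ref{sec:large} are modelled on robust secret sharing \cite{RB}.

\subsection{Outline}
Section \ref{sec:notation} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:converse} contains the short converse. The coding theorem for faces is proved in Section \ref{sec:coding}. It is applied to random seeds in Section \ref{sec:random} and to an explicit seed in Section \ref{sec:large}.

\section{Notation and conventions}\label{sec:notation}
Hilbert spaces are complex and finite dimensional, and carry fixed orthonormal bases $(e_r)$. The operator, Hilbert--Schmidt and diamond norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\lozenge$. Logarithms are binary and $h$ is the binary entropy. The letter $c$ denotes positive constants that may change from line to line.

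We identify $X\in\cB(\cG,\cH)$ with $|X\rangle=\sum_rXe_r\otimes e_r\in\cH\otimes\cG$, so that $\tr_\cG|X\rangle\langle X|=XX^*$. An operator $O\in\cB(\cH)$ acts on $\cH\otimes\cG$ as $O\otimes\one$.

For a finite family $A=(A_r)$ of operators between two fixed spaces put
\[
\|A\|_\row=\Big\|\sum_rA_rA_r^*\Big\|^{1/2},\quad
\|A\|_\col=\Big\|\sum_rA_r^*A_r\Big\|^{1/2},\quad
S(A)=\sum_{r,s}A_s^*A_r\otimes e_re_s^*.
\]
With $\mathbf A=\sum_rA_r\otimes e_r$ we have $\|\mathbf A\|=\|A\|_\col$ and
\begin{equation}\label{eq:swap}
S(A)=(\mathbf A^*\otimes\one)\,\mathbb F\,(\mathbf A\otimes\one),
\end{equation}
where $\mathbb F$ exchanges the last two tensor factors.

For an array $C=(C_{rs})$ of operators, $\fl(C)$ is the quadruple of the norms of
\[
\sum C_{rs}\otimes e_r\otimes e_s,\quad\sum C_{rs}\otimes e_r^*\otimes e_s^*,\quad\sum C_{rs}\otimes e_se_r^*,\quad\sum C_{rs}\otimes e_re_s^*.
\]
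It multiplies entrywise under tensor products of arrays. We will use that, entrywise,
\begin{equation}\label{eq:fl}
\fl(A_s^*A_r)\le\big(\|A\|_\row\|A\|_\col,\ \|A\|_\row\|A\|_\col,\ \|A\|_\row^2,\ \|S(A)\|\big),
\end{equation}
and that for $r,s\in\{1,\dots,k\}$
\begin{equation}\label{eq:fl2}
\fl(\delta_{rs})=(\sqrt k,\sqrt k,1,1),\qquad\fl(e_re_s^*)=(\sqrt k,\sqrt k,1,k).
\end{equation}

The generalized Pauli operators $W_x$, $x\in(\mathbb Z_q^2)^l$, form an orthogonal basis of unitaries on $(\cc^q)^{\otimes l}$. Up to a phase, $W_xW_y^*=W_{x-y}$. The weight $|x|$ is the number of non-zero letters of $x$, and $\cE_{l,t}=\operatorname{span}\{W_x:|x|\le t\}$.

\section{Basic definitions and main results}\label{sec:main}
For a subspace $\cE\subset\cB(\cH)$ containing $\one$, let $\fF(\cE)$ be the set of channels on $\cH$ whose Kraus operators lie in $\cE$. This is a support condition on the Choi matrix. Hence $\fF(\cE_{l,t})$ is the smallest face of the set of channels that contains $W_x(\cdot)W_x^*$ for all $|x|\le t$.

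\begin{definition}
A code of dimension $K$ is a pair of channels $\cP:\cB(\cc^K)\to\cB(\cH)$ and $\cR:\cB(\cH)\to\cB(\cc^K)$. It is a \emph{subspace code} if $\cP$ is isometric. Its error for $\cE$ is
\[
\sup_{\cN\in\fF(\cE)}\|\cR\circ\cN\circ\cP-\mathrm{id}\|_\lozenge.
\]
The capacity $\cA(q,p)$ is the supremum of $\liminf_l\frac1l\log K_l$ over all sequences of codes, of dimensions $K_l$, whose error for $\cE_{l,pl}$ tends to zero.
\end{definition}

Sender and receiver thus share no randomness, and one decoder serves the whole face. The channel may be chosen with knowledge of the code and the input state. It does not act on the reference system.

For $0\le p\le1/2$ the Hamming and Singleton rates are
\[
R_H=\log q-H(p),\qquad R_S=(1-2p)\log q,
\]
where $H(x)=h(x)+x\log(q^2-1)$. Let $p_H(q)\in(0,1/2)$ be the zero of $R_H$. For qubits, $p_H(2)=0.1892\ldots$

\begin{theorem}\label{thm:main}
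For every $q\ge2$ there is $p_0<p_H(q)$ such that
\[
\cA(q,p)>R_H\qquad\text{for all }p\in[p_0,p_H(q)).
\]
More precisely, for each such $p$ there are $R>R_H$ and $c>0$ such that for all large $l$ some subspace code of dimension at least $2^{lR}$ has error at most $2^{-cl}$ for $\cE_{l,pl}$. For $q=2$ one can take $p_0=0.184$.
\end{theorem}

\begin{theorem}\label{thm:large}
For every $\eps>0$ there are $q_1$ and $p_1<1/2$ such that for all $q\ge q_1$ and $p\in[p_1,1/2]$
\[
\min\{R_S,\,2R_S-1\}-\eps\ \le\ \cA(q,p)\ \le\ R_S.
\]
The upper bound holds for all $q\ge2$ and $p\le1/2$.
\end{theorem}

Theorem \ref{thm:main} is proved in Section \ref{sec:random}, and Theorem \ref{thm:large} in Sections \ref{sec:converse} and \ref{sec:large}. We add three remarks.

1. The difference $R_S-R_H=h(p)+p\log(1-q^{-2})$ is less than $1$. Fixing $R_S=2$ and letting $q\to\infty$ gives $R_H\to1$ and $\cA\to2$. So the supremum of $\cA-R_H$ over all $q$ and $p\le p_H(q)$ is exactly one qubit per system.

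2. Fixing $R_S=3/4$ gives $R_H\to-1/4$ and $\liminf\cA\ge1/2$. For large $q$, a code of positive rate can therefore approximately correct all errors up to a given weight even when they exponentially outnumber the dimension of the whole space.

3. The gain in Theorem \ref{thm:main} is exponentially small in the length of the seed. We make no attempt to estimate it numerically.

\section{Proof of the converse part}\label{sec:converse}
This is the usual Singleton argument. Split the $l$ systems into $A_1$, $A_2$ and $C$, where $A_1$ and $A_2$ each contain $\lfloor pl\rfloor$ systems. Encode one half of a maximally entangled state with reference $D$. Completely depolarizing $A_1$, or $A_2$, is an admissible attack. By data processing and continuity of the conditional entropy \cite{AF},
\[
S(D|A_iC)\le-(1-o(1))\log K_l+o(1),\qquad i=1,2.
\]
On the other hand, $S(D|A_2C)\ge S(D|A_2)-2\log\dim C$, and $S(D|A_1C)+S(D|A_2)\ge0$ by weak monotonicity. Thus $(1-o(1))\log K_l\le\log\dim C+o(1)$, which gives $\cA(q,p)\le R_S$.\qed

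\section{Achievability I: A coding theorem for faces}\label{sec:coding}
\subsection{Three functionals}
For $X,X'\ge0$ on $\cH\otimes\cG$, define a positive operator $\Psi(X,X')$ on the Hilbert space $\cB(\cH)$ by
\[
\langle O,\Psi(X,X')O\rangle=\tr(XO^*X'O)=\|X'^{1/2}OX^{1/2}\|_2^2.
\]
It is additive and monotone in each argument, and it factorizes over tensor products. For $T\ge0$ on $\cH\otimes\cG$ put
\begin{gather*}
\alpha(T)=\|\Psi(T^{1/2},T^{1/2})\|,\qquad\beta(T)=\|\tr_\cG T\|,\\
\mu(T)=\|(T^{1/2}\otimes\one_\cG)\,\mathbb F\,(T^{1/2}\otimes\one_\cG)\|.
\end{gather*}
All three functionals are homogeneous of degree one, multiplicative under tensor products, and monotone. For $\alpha$, monotonicity follows from that of the square root. For $\mu$, note that $T\le T'$ implies $T^{1/2}=T'^{1/2}C$ with a contraction $C$. By (\ref{eq:swap}) and polar decomposition,
\begin{equation}\label{eq:mu}
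\mu(\mathbf A\mathbf A^*)=\|S(A)\|.
\end{equation}
Informally, $\alpha$ measures how far the adversary can concentrate the output, and $\beta$ controls attacks aimed at a single codeword. A small value of $\mu$ prevents him from passing off a codeword of his own, so it takes the place of non-symmetrizability in \cite{ABBN}.

\begin{lemma}\label{lem:J}
Let $f\ge2$ and $0<z<1$. Let $\phi$ be the projection onto $\cc|\one\rangle\subset\cc^f\otimes\cc^f$ and $J_z=\phi+z(\one-\phi)$. Then
\[
\mu(J_z)<\frac{1+(f^2-1)z}{f}\qquad\text{and}\qquad\mu(J_z)\le\frac1f+z+\sqrt z.
\]
\end{lemma}
\begin{proof}
The projections $\phi_1=\phi\otimes\one$ and $\phi_2=\mathbb F\phi_1\mathbb F$ satisfy $\phi_1\phi_2\phi_1=f^{-2}\phi_1$ and $\phi_2\phi_1\phi_2=f^{-2}\phi_2$. Taking norms blockwise, $\mu(J_z)$ is at most the norm of
\[
\begin{pmatrix}1/f&\sqrt{z(1-f^{-2})}\\ \sqrt{z(1-f^{-2})}&z\end{pmatrix}.
\]
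This gives the second bound. All entries are positive, so raising the last entry to $(f^2-1)z/f$ strictly increases the norm. The new matrix has rank one, and its trace is the first bound.
\end{proof}

\subsection{Two tools}
\begin{lemma}\label{lem:gauss}
Let $g_r$ be independent standard complex Gaussians. Let $\ell\ge1$ bound the logarithms of their number and of all matrix dimensions. Then, with an absolute constant $c$,
\begin{align}
\EE\Big\|\sum_rg_rA_r\Big\|&\le c\sqrt\ell\,\max\{\|A\|_\row,\|A\|_\col\},\label{eq:g1}\\
\EE\Big\|\sum_{r,s}(g_r\bar g_s-\delta_{rs})C_{rs}\Big\|&\le c\,\ell\,\max\fl(C).\label{eq:g2}
\end{align}
If $F_1,\dots,F_n$ are $\lambda$-Lipschitz functions of $g$, then
\begin{equation}\label{eq:g3}
\EE\max_iF_i\le\max_i\EE F_i+c\lambda\sqrt{\log n}.
\end{equation}
\end{lemma}
\begin{proof}
Inequality (\ref{eq:g1}) is \cite[Theorem 4.1.1]{Tropp}, and (\ref{eq:g3}) is the standard consequence of Gaussian concentration \cite{Led}. For (\ref{eq:g2}) take an independent copy $g'$. The vectors $g^\pm=(g\pm g')/\sqrt2$ are independent and standard, and
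\[
g_r\bar g_s-g'_r\bar g'_s=g^+_r\bar g^-_s+g^-_r\bar g^+_s.
\]
By Jensen's inequality, the left side of (\ref{eq:g2}) is at most $2\EE\|\sum g^+_r\bar g^-_sC_{rs}\|$. Apply (\ref{eq:g1}) in $g^+$. The resulting column and row norms are the norms of the Gaussian series $\sum_s\bar g^-_s\sum_rC_{rs}\otimes e_r$ and $\sum_s\bar g^-_s\sum_rC_{rs}\otimes e_r^*$. Apply (\ref{eq:g1}) to these.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\Pi$ be the projection onto a non-zero subspace $\cL\subset\cB(\cG,\cH)$, and define $\Gamma_r:\cL\to\cH$ by $\Gamma_rX=Xe_r$. For every $\delta>0$ there is a decomposition $\Gamma_r=\Gamma_r'+\Gamma_r''$ with
\[
\|\Gamma'\|_\row\le\sqrt{\alpha(\Pi)}/\delta,\qquad\|\Gamma''\|_\col\le\delta.
\]
\end{lemma}
\begin{proof}
The channel $\Phi(\omega)=\sum_r\Gamma_r\omega\Gamma_r^*$ has adjoint $\Phi^*(O)=\Pi O\Pi$. Its norm between Hilbert--Schmidt spaces is therefore $\sqrt{\alpha(\Pi)}$. Let $s=2\sqrt{\alpha(\Pi)}$ and
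\[
P=\sum_{n\ge0}(s^{-2}\Phi^*\Phi)^n(\one),\qquad O=s^{-1}\Phi(P)+s\one.
\]
Both operators are positive definite, $\Phi(P)\le sO$, and $\Phi^*(O)=s(P-\one)+s\one=sP$. Hence
\[
\|O^{-1/2}\Gamma P^{1/2}\|_\row\le\sqrt s,\qquad\|O^{1/2}\Gamma P^{-1/2}\|_\col\le\sqrt s.
\]
The probability measure $d\nu=du/\cosh(\pi u)$ on $\mathbb R$ satisfies
\[
\frac12\int\big(x^{-1/2+iu}+x^{1/2+iu}\big)\,d\nu=1\qquad(x>0).
\]
For $\lambda>0$, substitute for $x$ the positive definite operator $X\mapsto\lambda OXP^{-1}$. This gives $\Gamma_r=\Gamma'_r+\Gamma''_r$ with
\[
\Gamma'_r=\frac12\int(\lambda O)^{-1/2+iu}\,\Gamma_rP^{1/2-iu}d\nu,\qquad
\Gamma''_r=\frac12\int(\lambda O)^{1/2+iu}\,\Gamma_rP^{-1/2-iu}d\nu.
\]
Imaginary powers are unitary, so $\|\Gamma'\|_\row\le\frac12\sqrt{s/\lambda}$ and $\|\Gamma''\|_\col\le\frac12\sqrt{s\lambda}$. Take $\lambda=4\delta^2/s$.
\end{proof}

\subsection{The one-shot theorem}
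\begin{theorem}\label{thm:oneshot}
There is an absolute constant $c_0$ with the following property. Let $\cE\subset\cB(\cH)$ be a subspace containing $\one$, let $0\ne Y\in\cB(\cG,\cH)$, and let $\Pi$ be the projection onto $\cE Y$. If $K,L\in\nn$ and
\[
\eps:=c_0\log(2\dim\cH\dim\cG)\Big[(KL\,\alpha(\Pi))^{1/4}+(\beta(\Pi)/L)^{1/2}+(K\mu(\Pi))^{1/2}\Big]<1,
\]
then some code of dimension $K$ has error at most $\eps$ for $\cE$. If $L=1$, it is a subspace code.
\end{theorem}
\begin{proof}
Normalize $\|Y\|_2=1$, put $\cL=\cE Y$, and drop the argument $\Pi$. The family $\Gamma$ of Lemma \ref{lem:split} satisfies
\[
\sum_r\Gamma_r^*\Gamma_r=\one,\qquad\|\Gamma\|_\row^2=\beta,\qquad\|S(\Gamma)\|=\mu\le1.
\]
Split it with $\delta=(KL\alpha)^{1/4}\le1$. Then $\|\Gamma'\|_\row\le\delta/\sqrt{KL}$ and $\|\Gamma''\|_\col\le\delta$.

Testing on $O=\one$ shows $\alpha\ge\dim\cL/\dim\cH$, so $KL\dim\cL\le\dim\cH$. We may therefore use Lemma \ref{lem:gauss} with $\ell=c\log(2\dim\cH\dim\cG)$.

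Let $G=(g_{ra}):\cc^K\otimes\cc^L\to\cG$ be a standard Gaussian matrix. Define $M:\cL\otimes\cc^K\otimes\cc^L\to\cH$ by $M(X\otimes v)=XGv$. Thus $M=\sum g_{ra}\Gamma_r\otimes e_a^*$, and the splitting of $\Gamma$ gives $M=M'+M''$.

\emph{Step 1: $M'$ is almost isometric.} Its coefficients $A_{ra}=\Gamma'_r\otimes e_a^*$ satisfy
\[
\|A\|_\row\le\delta,\qquad\|A\|_\col\le2,\qquad\Big\|\sum A_{ra}^*A_{ra}-\one\Big\|\le3\delta.
\]
The operator $S(A)$ is the tensor product of $S(\Gamma')$ with a flip. By (\ref{eq:swap}), its norm is at most $\mu+3\delta$. Now (\ref{eq:fl}) and (\ref{eq:g2}) show that $\xi_1=\|M'^*M'-\one\|$ satisfies $\EE\xi_1\le c\ell(\delta+\mu)$.

\emph{Step 2: $M''$ is small on every codeword.} Let $\Omega=L^{-1/2}\sum_je_j\otimes e_j\in\cc^L\otimes\cc^L$. For $\psi\in\cc^K$ define $M''_\psi:\cL\to\cH\otimes\cc^L$ by
\[
M''_\psi X=(M''\otimes\one)(X\otimes\psi\otimes\Omega).
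\]
For a fixed unit vector $\psi$, this is a standard Gaussian series with coefficients $L^{-1/2}\Gamma''_r\otimes e_j$.\begin{itemize}
\item Their column norm is at most $\delta$.
\item Their row norm is at most $\sqrt{\beta/L}+\delta$.
\item The Lipschitz constant of $G\mapsto\|M''_\psi\|$ is at most
\[
\max_{\|x\|=1}\Big\|\sum_rx_r\Gamma''_r\Big\|\le\sqrt\mu+\delta/\sqrt K.
\]
Here we used that $\sum\bar x_sx_r\Gamma_s^*\Gamma_r$ is a compression of $S(\Gamma)$.
\end{itemize}
The unit sphere of $\cc^K$ has a $\frac12$-net with at most $5^{2K}$ points. Since $\psi\mapsto\|M''_\psi\|$ is a seminorm, its maximum $\xi_2$ on the sphere is at most twice its maximum on the net. By (\ref{eq:g1}) and (\ref{eq:g3}),
\[
\EE\xi_2\le c\sqrt\ell\,\big(\delta+\sqrt{\beta/L}+\sqrt{K\mu}\big).
\]

\emph{Step 3: The code.} If $c_0$ is large enough, we can fix $G$ with $\xi_1+\xi_2\le\eps/4$. Then $U=M'(M'^*M')^{-1/2}$ is an isometry and $\|U-M'\|\le\xi_1$. Put
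\[
V_0\psi=(YG\otimes\one)(\psi\otimes\Omega),\qquad V_E\psi=(U\otimes\one)(EY\otimes\psi\otimes\Omega)\quad(E\in\cE).
\]
Since $(E\otimes\one)V_0\psi=(M\otimes\one)(EY\otimes\psi\otimes\Omega)$, we obtain
\begin{equation}\label{eq:close}
\|(E\otimes\one)V_0-V_E\|\le\tfrac\eps4\|EY\|_2\qquad\text{for all }E\in\cE.
\end{equation}
The encoder applies the isometry $V_\one$ and discards $\cc^L$. The decoder inverts $U$ on its range, acts arbitrarily on the complement, and keeps only the factor $\cc^K$.

Let $\cN\in\fF(\cE)$ have Kraus operators $E_i$. Then $\sum_i\|E_iY\|_2^2=1$, so $\sum_iV_{E_i}\otimes e_i$ is an isometry. It dilates a channel of the form $\sigma\mapsto U(\omega\otimes\sigma\otimes\one/L)U^*$, which the decoder reverses exactly. Apply (\ref{eq:close}) to $\one$ and to the $E_i$. It shows that this isometry is within $\eps/2$ of the dilation $\sum_i(E_i\otimes\one)V_\one\otimes e_i$ of $\cN\circ\cP$. So the two channels differ by at most $\eps$ in diamond norm.
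\end{proof}

\subsection{Concatenation}
A \emph{seed} of length $w$ is a non-zero operator $Y:\cG\to(\cc^q)^{\otimes w}$. For $j\ge0$ let $\Pi_j$ be the projection onto $\cE_{w,j}Y$, and let $\Pi_{-1}=0$. For $0<z<1$ define
\begin{equation}\label{eq:T}
T_z=\sum_{j=0}^wz^j(\Pi_j-\Pi_{j-1})=(1-z)\sum_{j\ge0}z^j\Pi_j.
\end{equation}
Note that $T_z^{1/2}=T_{\sqrt z}$. For $\varphi\in\{\alpha,\beta,\mu\}$ put
\[
r_\varphi=\sup_{0<z<1}\Big(p\log z-\frac1w\log\varphi(T_z)\Big).
\]

\begin{corollary}\label{cor:rate}
For every seed, each rate $0<R<\min\{r_\alpha,\,r_\alpha+r_\beta,\,r_\mu\}$ is achievable with exponentially small error for $\cE_{l,pl}$. If $r_\beta>0$, it is achievable in this way with subspace codes.
\end{corollary}
\begin{proof}
Let $N=\lfloor l/w\rfloor$. Prepare the $l-wN$ leftover systems in a fixed pure state and discard them after the attack. This leaves an attack from $\fF(\cE_{wN,pl})$.

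The space $\cE_{wN,pl}Y^{\otimes N}$ is the sum of the spaces $\bigotimes_i\cE_{w,j_i}Y$ with $\sum_ij_i\le pl$. Its projection is therefore
\[
\Pi=\sum_{j_1+\dots+j_N\le pl}\ \bigotimes_{i=1}^N(\Pi_{j_i}-\Pi_{j_i-1})\ \le\ z^{-pl}\,T_z^{\otimes N}.
\]
Hence $\varphi(\Pi)\le2^{-lr_\varphi+o(l)}$ for all three functionals.

Choose $\lambda\ge0$ with $-r_\beta<\lambda<r_\alpha-R$, taking $\lambda=0$ if $r_\beta>0$. Apply Theorem \ref{thm:oneshot} with $K=\lceil2^{lR}\rceil$ and $L=\lceil2^{l\lambda}\rceil$.
\end{proof}

\section{Achievability II: Random seeds}\label{sec:random}
Fix $q$ and $0<p<p_H(q)$. Throughout this section,
\[
Q=q^2-1,\qquad z=\frac p{Q(1-p)},\qquad s_a=1+Qz^a,\qquad\gamma=\frac{Q\sqrt z}{1+Q\sqrt z}.
\]
Then $p<\gamma<1-q^{-2}$, and
\begin{equation}\label{eq:legendre}
2^{H(p)}=z^{-p}s_1,\qquad2^{H(\gamma)}=z^{-\gamma/2}s_{1/2}.
\end{equation}
We need two conditions:
\begin{equation}\label{eq:cond}
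\text{(C1)}\quad q^2s_2<s_{1/2}^2\,s_1,\qquad\qquad\text{(C2)}\quad q^2<2^{H(\gamma)}s_1.
\end{equation}

\begin{lemma}\label{lem:seed}
If \textup{(C1)} and \textup{(C2)} hold, then for all large $w$ there is a seed of length $w$ with
\[
\alpha(T_z)<(s_1/q)^w,\qquad\mu(T_z)<(s_1/q)^w,\qquad\beta(T_z)\le w^c(s_1/q)^w.
\]
\end{lemma}

\begin{lemma}\label{lem:range}
The number $p_0=64Q/(164q^2+180q+17)$ is smaller than $p_H(q)$, and \textup{(C1)} and \textup{(C2)} hold on $[p_0,p_H(q))$. For $q=2$ they hold on $[0.184,p_H(2))$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{eq:legendre}), $p\log z-\log(s_1/q)=R_H$. For large $w$, the seed of Lemma \ref{lem:seed} thus has $r_\alpha>R_H$, $r_\mu>R_H$ and $r_\beta\ge R_H-c(\log w)/w>0$. Apply Corollary \ref{cor:rate} on the interval of Lemma \ref{lem:range}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:seed}}
We write $\lesssim$ for an inequality that holds for all large $w$ up to a factor $w^c$. Put
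\[
d=q^w,\qquad Z_a=s_a^w=\sum_xz^{a|x|},\qquad Z=Z_1,\qquad m_j=\dim\cE_{w,j}.
\]
Clearly $z^{aj}m_j\le Z_a$. Let $k=\dim\cG=\lceil2^{wH(\gamma)}/d\rceil$. By (C2), the ratio $d/(kZ)$ is exponentially small in $w$. Since $Z<d$, it follows that $k\to\infty$ and $dk=(1+o(1))2^{wH(\gamma)}$.

The size of the gain will be, up to subexponential factors,
\begin{equation}\label{eq:eta}
\eta:=\frac{z^{\gamma w}2^{wH(\gamma)}}Z=\frac{z^{\gamma w/2}Z_{1/2}}Z=(1+o(1))\frac{Z_{1/2}^2}{dkZ}.
\end{equation}
It equals $2^{-wD(\gamma\|p)}$, with $D$ the binary relative entropy, and so is exponentially small.

Let $j_\pm=\lfloor\gamma w\pm\sqrt w\rfloor$ and $\tau=z^{j_-/2}$. Since $H'(\gamma)>0$, the usual estimates for Hamming balls give, for large $w$,
\begin{equation}\label{eq:balls}
m_{j_-}\le2^{-c\sqrt w}dk,\qquad m_{j_+}\ge2dk.
\end{equation}
Moreover, by (\ref{eq:eta}),
\begin{equation}\label{eq:tau}
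\tau^2dk/Z\le2^{c\sqrt w}\eta,\qquad\tau Z_{1/2}/Z\le2^{c\sqrt w}\eta.
\end{equation}

\paragraph{Step 1: Choice of the seed.}
Let $Y=(g_{in})/\sqrt{dk}$ be a $d\times k$ Gaussian matrix and $\rho=YY^*$. Define
\[
A_j=\sum_{|x|\le j}|W_xY\rangle\langle W_xY|,\qquad
A^{(a)}=(1-z^a)\sum_{j\ge0}z^{aj}A_j=\sum_xz^{a|x|}|W_xY\rangle\langle W_xY|.
\]
Let $G_j$ be the Gram matrix of the vectors $|W_xY\rangle$ with $|x|\le j$. For a $d\times d$ matrix $X$, let $\Theta(X)$ be the following linear map between Hilbert--Schmidt spaces:
\[
\Theta(X)O=\big(z^{(|x|+|y|)/4}\tr(OW_xXW_y^*)\big)_{y,x}.
\]
Then $\Psi(A^{(1/2)},A^{(1/2)})=\Theta(\rho)^*\Theta(\rho)$. We claim that some realization of $Y$ satisfies
\begin{align}
\|G_j-\one\|&\lesssim\sqrt{m_j/(dk)}&&(j\le j_-),\label{y1}\\
\|\tr_\cG A_j-(m_j/d)\one\|_2&\lesssim\sqrt{m_j/k}&&(j\le j_-),\label{y2}\\
\beta(A^{(a)})&\lesssim Z_a/d+1/k&&(a=\tfrac12,1),\label{y3}\\
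\|\Theta(\rho)-\Theta(\one/d)\|&\lesssim(d+Z_{1/2})/(d\sqrt k),\label{y4}\\
\mu(A^{(1)})&\lesssim\mu(J_z)^w+1/k+\sqrt{Z/(dk)},\label{y5}
\end{align}
where $J_z$ is taken with $f=q$. These are $O(w)$ conditions, so by Markov's inequality it suffices to bound each left side, or its square root, in expectation. Lemma \ref{lem:gauss} applies with $\ell=O(w)$.

Given weights $0\le c_x\le1$, define $U_i$ by $U_ie_x=c_xW_xe_i$. Then
\begin{equation}\label{eq:U}
\|U\|_\col^2\le d,\qquad\|U\|_\row^2=\sum_xc_x^2.
\end{equation}

For (\ref{y1}), let $c_x$ be the indicator of $|x|\le j$. The matrix $G_j$ has mean $\one$, and the coefficient of $g_{in}\bar g_{i'n'}$ in it is $\delta_{nn'}U_{i'}^*U_i/(dk)$. Also $\|S(U)\|\le m_j$, because $S(U)$ is an $m_j\times m_j$ matrix of unitary blocks. By (\ref{eq:fl}) and (\ref{eq:fl2}), the four norms in (\ref{eq:g2}) are at most $\sqrt{m_j/(dk)}$.

For (\ref{y2}), use $\EE\tr(\rho W_x\rho W_x^*)=1/d+\delta_{x,0}/k$. It shows that the square of the left side has mean $m_j/k$.

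For (\ref{y3}), $\beta(A^{(a)})^{1/2}$ is the norm of the block row $B=(z^{a|x|/2}W_xY)_x$. We have $\EE BB^*=(Z_a/d)\one$ and $\EE B^*B\le\one/k$, so (\ref{eq:g1}) applies.

For (\ref{y4}), take $c_x=z^{|x|/4}$. The map $\Theta(\rho)$ has mean $\Theta(\one/d)$ and coefficients $\delta_{nn'}U_{i'}^*\otimes U_i^T/(dk)$. Each entry of $\fl(U_{i'}^*\otimes U_i^T)$ is a product of two row or column norms of $U$. By (\ref{eq:U}) it is at most $d+Z_{1/2}$.

For (\ref{y5}), take $c_x=z^{|x|/2}$. By (\ref{eq:mu}), $\|S(U)\|=d\,\mu(J_z)^w$ and
\[
\mu(A^{(1)})=\frac1{dk}\Big\|\sum g_{in}\bar g_{i'n'}\,U_{i'}^*U_i\otimes e_ne_{n'}^*\Big\|.
\]
The mean of this matrix contributes at most $1/k$. By (\ref{eq:fl}) and (\ref{eq:fl2}), the four norms are at most $\sqrt{Z/(dk)}$, $\sqrt{Z/(dk)}$, $Z/(dk)$ and $\mu(J_z)^w$. This proves the claim.

Fix such a $Y$. By (\ref{y1}) and (\ref{eq:balls}), the numbers $\eps_j=\|G_j-\one\|$ tend to zero uniformly in $j\le j_-$. The operator $A_j$ has support $\Pi_j$ and the same non-zero spectrum as $G_j$. Hence, for large $w$,
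\begin{equation}\label{eq:frame}
-2\eps_jA_j\le\Pi_j-A_j\le2\eps_jA_j\qquad(j\le j_-).
\end{equation}
Using $\Pi_j\le\one$ for $j>j_-$ in (\ref{eq:T}), we get
\begin{equation}\label{eq:Tbound}
T_z^a\le(1+o(1))A^{(a)}+\tau^{2a}\one\qquad(a=\tfrac12,1).
\end{equation}

\paragraph{Step 2: The functionals $\beta$ and $\mu$.}
By (\ref{eq:Tbound}), (\ref{y3}) and (\ref{eq:tau}),
\[
\beta(T_z)\lesssim Z/d+1/k+\tau^2k\lesssim Z/d.
\]
Next let $T'=(1-z)\sum_{j\le j_-}z^j\Pi_j$. Then $T'\le2A^{(1)}$, $T'\le T_z\le\one$ and $\|T_z^{1/2}-T'^{1/2}\|\le\tau$. Therefore
\[
\mu(T_z)\le2\mu(A^{(1)})+2\tau\lesssim\mu(J_z)^w+1/k+\sqrt{Z/(dk)},
\]
where $\tau$ was absorbed by (\ref{eq:tau}). Each term is exponentially smaller than $Z/d$. For the first this is Lemma \ref{lem:J}, and for the other two it follows from the decay of $d/(kZ)$.

\paragraph{Step 3: The functional $\alpha$.}
Write $(d/Z)\Psi(T_z^{1/2},T_z^{1/2})$ in block form with respect to the splitting of $\cB(\cc^d)$ into scalar and traceless matrices. Let $b_{00}$, $b_{01}$ and $b_{11}$ be the norms of the blocks. It suffices to prove
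\begin{equation}\label{eq:goal}
b_{11}<1\qquad\text{and}\qquad b_{01}^2<(1-b_{00})(1-b_{11}).
\end{equation}

\emph{The scalar block} is where degeneracy enters. We have $b_{00}=\tr T_z/Z$, $Z=(1-z)\sum_jz^jm_j$ and $\tr\Pi_j\le\min\{m_j,dk\}$. Keeping only the deficit at $j=j_+$ gives
\begin{equation}\label{eq:b00}
1-b_{00}\ge(1-z)z^{j_+}dk/Z\ge2^{-c\sqrt w}\eta.
\end{equation}

\emph{The traceless block.} For each $v\in(\mathbb Z_q^2)^w$,
\[
\sum_{x-y=v}z^{(|x|+|y|)/2}=Z\kappa^{|v|},\qquad\kappa=\frac{2\sqrt z+(Q-1)z}{1+Qz}<1.
\]
Expanding a traceless $O$ in the Pauli basis thus yields $\|\Theta(\one/d)O\|_2^2\le\kappa(Z/d)\|O\|_2^2$. By (\ref{y4}) and (\ref{eq:eta}),
\[
\frac dZ\,\|\Theta(\rho)-\Theta(\one/d)\|^2\lesssim\frac d{kZ}+\eta,
\]
which is exponentially small. Now insert (\ref{eq:Tbound}) with $a=\frac12$ in both arguments of $\Psi$. Using (\ref{y3}) and (\ref{eq:tau}), we find
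\begin{equation}\label{eq:b11}
b_{11}\le\kappa+o(1)+\frac dZ\big(3\tau\beta(A^{(1/2)})+\tau^2k\big)=\kappa+o(1).
\end{equation}

\emph{The off-diagonal block.} We have $b_{01}=\sqrt d\,\Delta/Z$, where $\Delta$ is the Hilbert--Schmidt distance of $\tr_\cG T_z$ from the scalars. We estimate $\Delta$ term by term in (\ref{eq:T}).

Recall that $-B\le X\le B$ implies $\|X\|_2\le\|B\|_2$. For $j\le j_-$, (\ref{eq:frame}), (\ref{y1}) and (\ref{y2}) therefore give
\[
\|\tr_\cG\Pi_j-(m_j/d)\one\|_2\lesssim\sqrt{m_j/k}+m_j^{3/2}/(d\sqrt k).
\]
For $j>j_-$ we use $\|\tr_\cG\Pi_j\|_2\le k\sqrt d$. Since $z^{2j}m_j\le Z_2$ and $z^{2j}m_j^3\le Z_{2/3}^3$,
\[
b_{01}^2\lesssim\frac{dZ_2}{kZ^2}+\frac{Z_{2/3}^3}{dkZ^2}+\Big(\frac{\tau^2dk}Z\Big)^2.
\]
Dividing by (\ref{eq:eta}) gives
\[
\frac{b_{01}^2}\eta\lesssim\Big(\frac{q^2s_2}{s_{1/2}^2s_1}\Big)^w+\Big(\frac{s_{2/3}^3}{s_{1/2}^2s_1}\Big)^w+2^{c\sqrt w}\eta.
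\]
All three terms are exponentially small. For the first this is (C1). For the second it is H\"older's inequality, which is strict because $z\ne1$. Together with (\ref{eq:b00}) and (\ref{eq:b11}), this proves (\ref{eq:goal}) for large $w$.\qed

\subsection{Proof of Lemma \ref{lem:range}}
With $\zeta=\sqrt z$, condition (C1) is equivalent to
\begin{equation}\label{eq:poly}
2\zeta+q^2\zeta^2+2Q\zeta^3+(Q^2-Q-1)\zeta^4>1.
\end{equation}
The left side increases with $p$, and so do $H(\gamma)$ and $s_1$. It is therefore enough to check both conditions at the left endpoint.

For $q=2$ and $p=0.184$, the left side of (\ref{eq:poly}) exceeds $1.0008$, and $2-H(\gamma)<0.292<0.293<\log s_1$.

For general $q$, the value $p_0$ corresponds to $\zeta=8/(10q+9)$. Then (\ref{eq:poly}) becomes
\[
496q^4+1760q^3-3288q^2-520q-17>0,
\]
which is true for all $q\ge2$. For small $q$, the inequalities $H(p_0)<\log q$ and (C2) can be read from the following rounded values.
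\[
\begin{array}{c|ccccc}
q&2&3&4&5&6\\\hline
\log q-H(p_0)&0.013&0.015&0.021&&\\
2\log q-H(\gamma)&0.289&0.349&0.357&0.350&0.337\\
\log s_1&0.297&0.419&0.485&0.527&0.556
\end{array}
\]
For $q\ge7$ we use $q^{-2}<1-\gamma\le5/(4q)$ and the fact that $s_1$ increases with $q$. They give (C2):
\[
2\log q-H(\gamma)\le(1-\gamma)\log\big(q^2(1-\gamma)\big)\le\frac5{4q}\log\frac{5q}4<0.56<\log s_1.
\]
For $q\ge5$ we have $1-2p_0\ge u:=\frac9{41}+\frac5{6q}$. By Pinsker's inequality,
\[
(\log q-H(p_0))\ln2\ge u\ln q+u^2/2-\ln2.
\]
The right side exceeds $0.002$ at $q=5$, and differentiation shows that it increases for $q\ge5$. Hence $p_0<p_H(q)$.\qed

\section{Achievability III: An explicit seed for large alphabets}\label{sec:large}
We now prove the lower bound in Theorem \ref{thm:large}. Fix $w\ge2$ and put
\[
n=6w,\qquad v=2^{n(w-1)},\qquad f=\lfloor q/v\rfloor.
\]
We may assume $q=fv$. Indeed, the sender can use a subspace of dimension $fv$ in each system. The receiver tests each system for this subspace and resets it on failure. This does not increase the weight of any error.

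Regard each of the $w$ systems as a \emph{free register} $\cc^f$ together with $n(w-1)$ qubits. Join every two systems by $n$ \emph{links}. A link consists of one qubit from each of the two systems, and every qubit belongs to exactly one link. The seed is the identity on the free registers, tensored with the inclusion $\iota:\cc^3\to\cc^2\otimes\cc^2$ of the symmetric subspace on every link.

For $I\subset\{1,2\}$, let $\pi_I$ be the projection onto $\{E\iota:E\text{ acts only on the qubits in }I\}$. Put $\psi_I=3^{1-|I|}\Psi(\pi_I,\pi_I)$.

\begin{lemma}\label{lem:link}
For every $I$ we have $\beta(\pi_I)=3^{|I|-1}$ and $\|\psi_I\|\le1$. If $|I|=1$, then $\|\psi_\emptyset^{1/2}\psi_I^{1/2}\|^2=7/9$.
\end{lemma}
\begin{proof}
Let $P=\iota\iota^*$, and let $\sigma_0,\dots,\sigma_3$ be the Pauli matrices on one of the two qubits. For $|I|=1$, the vectors $|\sigma_x\iota\rangle/\sqrt3$ form an orthonormal basis of the range of $\pi_I$. So $\tr_\cG\pi_I$ equals $P/3$, $\one$ and $3\cdot\one$ for $|I|=0,1,2$ respectively. This gives the first claim. The second follows from $\|\Psi(\pi_I,\pi_I)\|\le\|\Psi(\pi_I,\one)\|=\beta(\pi_I)$.

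Finally, $\psi_\emptyset$ is the projection onto the unit vector $P/\sqrt3$. For $|I|=1$ the expectation of $\psi_I$ in this vector is
\[
\frac1{27}\sum_{x,y}|\tr(P\sigma_xP\sigma_y)|^2=\frac{9+3\cdot4}{27}=\frac79.\qedhere
\]
\end{proof}

For a set $I\subset\{1,\dots,w\}$ of attacked systems, form the tensor products over all links $e$,
\[
\Pi^I=\bigotimes_e\pi_{I\cap e},\qquad\psi^I=\bigotimes_e\psi_{I\cap e}.
\]
Suppose $I\ne I'$ and some system $i$ lies in neither set. Pick a system $i'$ that lies in exactly one of them. Lemma \ref{lem:link}, applied to the $n$ links between $i$ and $i'$, gives
\[
\|(\psi^I)^{1/2}(\psi^{I'})^{1/2}\|\le(7/9)^{3w}\le2^{-w}.
\]
The norm of $\sum_{I\not\ni i}\psi^I$ equals that of the block matrix $\big((\psi^I)^{1/2}(\psi^{I'})^{1/2}\big)_{I,I'\not\ni i}$, and so is at most $2$. Summing over $i$ and adding the full set, we get
\begin{equation}\label{eq:links}
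\Big\|\sum_I\psi^I\Big\|\le2w+1.
\end{equation}
The trivial bound would be $2^w$. The difference is the saving of one qubit per system.

We now include the free registers. With $\phi$ as in Lemma \ref{lem:J}, let
\[
\Lambda_I=\bigotimes_{i\in I}(\one-\phi)\otimes\bigotimes_{i\notin I}\phi.
\]
These projections are mutually orthogonal, and each $\Pi_j$ is block diagonal with respect to them. The block of $\Pi_j$ at $I$ is $0$ for $j<|I|$ and $\Lambda_I\otimes\Pi^I$ for $j=|I|$. Hence
\begin{equation}\label{eq:free}
T_z^a\le\sum_Iz^{a|I|}\Lambda_I\otimes\big(\Pi^I+z^a(\one-\Pi^I)\big)\qquad(a=\tfrac12,1).
\end{equation}
Bounding $\one-\phi$ by $\one$ gives
\[
\beta(\Lambda_I)\le f^{2|I|-w},\qquad\|\Psi(\Lambda_I,\Lambda_{I'})\|\le f^{2|I\cap I'|-w}.
\]

Take $z=3^{-n(w-1)}f^{-2}$. Then $z^{|I|}=f^{-2|I|}\prod_e3^{-|I\cap e|}$ and $z^{w/2}=f^{-w}\prod_e3^{-1}$. Insert (\ref{eq:free}) into $\alpha$ and $\beta$, and let $f\to\infty$ with $w$ fixed. The terms with $I\ne I'$ and those containing $\one-\Pi^I$ are $O(f^{-w-1})$. By (\ref{eq:links}) and Lemma \ref{lem:link}, for all large $f$,
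\[
\alpha(T_z)\le(2w+2)\,z^{w/2},\qquad\beta(T_z)\le2^{w+1}z^{w/2}.
\]

For $\mu$ we take $z'=w^2/f^2$ instead. By (\ref{eq:free}), $T_{z'}\le J_{z'}^{\otimes w}\otimes\one$. Lemma \ref{lem:J} then gives $\mu(T_{z'})\le((w+2)/f)^w$ for $f\ge w^2$.

None of these estimates involves $p$. For all large $q$ and all $p\le1/2$ we therefore have
\begin{align*}
r_\alpha&\ge(1-2p)\log f-\tfrac1w\log(2w+2),\\
r_\beta&\ge(1-2p)\log f-1-\tfrac1w,\\
r_\mu&\ge(1-2p)\log(f/w)-\log(1+\tfrac2w).
\end{align*}
Given $\eps$, choose $w$ such that $\frac1w\log(2w+2)$ and $\log(1+\frac2w)$ are at most $\eps/4$. Then choose $p_1<1/2$ with $(1-2p_1)\log(2vw)\le\eps/4$. For $p\ge p_1$ we obtain
\[
r_\alpha,\ r_\mu\ge R_S-\eps/2,\qquad r_\beta\ge R_S-1-\eps/2.
\]
Corollary \ref{cor:rate} completes the proof of Theorem \ref{thm:large}.\qed

\section{Conclusion}
Once an exponentially small error is allowed, the quantum Hamming bound is not a limit on the correction of worst-case errors, for any local dimension. Degeneracy remains useful against an adversary who knows the code and controls a whole face of the set of channels. For large alphabets it recovers nearly the whole gap to the Singleton rate.

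Three questions remain open here.
\begin{enumerate}
\item Is $\cA(2,p)$ positive for some $p>p_H(2)$? Our estimate of $\beta$ is too weak to decide this.
\item Does $\cA(q,p)$ always equal the quantum capacity of the depolarizing channel with error probability $p$?
\item Can stabilizer codes exceed the Hamming rate in this model? Neither of our seeds is a stabilizer code.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Ahl} R. Ahlswede, ``A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity'', \emph{Ann. Math. Stat.} 41, 1027 (1970)
\bibitem{ABBN} R. Ahlswede, I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels'', \emph{Commun. Math. Phys.} 317, 103 (2013), arXiv:1010.0418
\bibitem{AF} R. Alicki, M. Fannes, ``Continuity of quantum conditional information'', \emph{J. Phys. A} 37, L55 (2004)
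\bibitem{AL} A. Ashikhmin, S. Litsyn, ``Upper bounds on the size of quantum codes'', \emph{IEEE Trans. Inf. Theory} 45, 1206 (1999)
\bibitem{Ber} T. Bergamaschi, ``Pauli manipulation detection codes and applications to quantum communication over adversarial channels'', \emph{EUROCRYPT} (2024)
\bibitem{BGG} T. Bergamaschi, L. Golowich, S. Gunn, ``Approaching the quantum Singleton bound with approximate error correction'', \emph{STOC} (2024)
\bibitem{BBJN} I. Bjelakovi\'c, H. Boche, G. Jan{\ss}en, J. N\"otzel, ``Arbitrarily varying and compound classical-quantum channels and a note on quantum zero-error capacities'', arXiv:1209.6325
\bibitem{Chi} G. Chiribella, M. Dall'Arno, G.M. D'Ariano, C. Macchiavello, P. Perinotti, ``Quantum error correction with degenerate codes for correlated noise'', \emph{Phys. Rev. A} 83, 052305 (2011)
\bibitem{CGS} C. Cr\'epeau, D. Gottesman, A. Smith, ``Approximate quantum error-correcting codes and secret sharing schemes'', \emph{EUROCRYPT} (2005)
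\bibitem{DSS} D.P. DiVincenzo, P.W. Shor, J.A. Smolin, ``Quantum-channel capacity of very noisy channels'', \emph{Phys. Rev. A} 57, 830 (1998)
\bibitem{DSW} R. Duan, S. Severini, A. Winter, ``On zero-error communication via quantum channels in the presence of noiseless feedback'', \emph{IEEE Trans. Inf. Theory} 62, 5260 (2016)
\bibitem{EM} A. Ekert, C. Macchiavello, ``Quantum error correction for communication'', \emph{Phys. Rev. Lett.} 77, 2585 (1996)
\bibitem{EAB} D. Elimelech, V.V. Albert, A. Barg, ``Theory of approximate quantum error correction and the error-set model'', arXiv:2607.22995, and ``Universal recovery in approximate quantum error correction'', arXiv:2608.28962
\bibitem{HP} U. Haagerup, G. Pisier, ``Bounded linear operators between $C^*$-algebras'', \emph{Duke Math. J.} 71, 889 (1993)
\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, J. Yard, ``A decoupling approach to the quantum capacity'', \emph{Open Syst. Inf. Dyn.} 15, 7 (2008)
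\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society 2001
\bibitem{LS} D. Leung, G. Smith, ``Communicating over adversarial quantum channels using quantum list codes'', \emph{IEEE Trans. Inf. Theory} 54, 883 (2008)
\bibitem{MTW} F. Ma, X. Tan, J. Wright, ``Haar random codes attain the quantum Hamming bound, approximately'', arXiv preprint (2025)
\bibitem{Pis} G. Pisier, \emph{The Operator Hilbert Space OH, Complex Interpolation and Tensor Norms}, Mem. Amer. Math. Soc. 122 (1996)
\bibitem{RB} T. Rabin, M. Ben-Or, ``Verifiable secret sharing and multiparty protocols with honest majority'', \emph{STOC} (1989)
\bibitem{Rains} E.M. Rains, ``Quantum shadow enumerators'', \emph{IEEE Trans. Inf. Theory} 45, 2361 (1999)
\bibitem{Tropp} J.A. Tropp, ``An introduction to matrix concentration inequalities'', \emph{Found. Trends Mach. Learn.} 8, 1 (2015)
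\end{thebibliography}
\end{document}
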